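\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4-2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ai}{\mathrm{Ai}}

\begin{document}

\title{A short proof of the three regimes of the number variance in Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V_N(L)$ be the variance of the number $N_L$ of eigenvalues in $[-L,L]$ of an $N\times N$ Gaussian matrix with Dyson index $\beta=1,2$ or $4$. Marino, Majumdar, Schehr and Vivo found three large $N$ regimes for $V_N(L)$: (i) a logarithmic law in the bulk, (ii) a scaling function at the edge and (iii) an exponential law in the tail. We give a short proof of all three, with no gap between them. The main step is the substitution $\lambda=\sqrt2\tanh u$, which gives the Hermite kernel an exact form with correlation length of order one and wavenumber $2N/\cosh^3u$. One integration by parts then yields the bulk law uniformly, from microscopic boxes up to the edge, without Plancherel--Rotach, Airy or Riemann--Hilbert asymptotics. The other two regimes also use the classical limit theorems at a single edge. For fixed $L$, a separate short argument proves the large deviation law of $N_L$ with its explicit rate function.
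\end{abstract}

\maketitle

Cold Fermi gases in optical traps \cite{bloch} have made the counting of particles in a confined quantum system a concrete problem. Even without interactions and at zero temperature, the number $N_L$ of fermions in a box $[-L,L]$ fluctuates. For a one-dimensional harmonic trap, numerical work showed that its variance $V_N(L)$ rises slowly with $L$ and collapses when the box reaches the boundary of the cloud \cite{numerics}. Marino, Majumdar, Schehr and Vivo (MMSV) \cite{MMSV} explained this shape by a formula covering all $L$. The purpose of this Letter is to prove their formula by a short and elementary route.

The link with random matrices is exact. In the ground state the fermions fill the Hermite functions $\varphi_0,\dots,\varphi_{N-1}$. Their positions $y_i=\sqrt N\lambda_i$ then follow the case $\beta=2$ of the law
\begin{equation}\label{jpd}
\mathcal P_\beta(\lambda_1,\dots,\lambda_N)=\frac1{Z_{N,\beta}}\,
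e^{-\frac{\beta N}2\sum_i\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
As in \cite{MMSV}, we treat the orthogonal, unitary and symplectic ensembles (GOE, GUE, GSE), for which $\beta=1,2,4$, and $N_L$ counts the $\lambda_i$ in $[-L,L]$. The limiting density is $\rho_{\rm sc}(\lambda)=\pi^{-1}\sqrt{2-\lambda^2}$, and $\kappa_L^\star$ denotes its mass in the box.

The logarithmic growth of the variance in microscopic boxes is due to Dyson and Mehta \cite{DM}. MMSV reached larger boxes by evaluating a large deviation function at deviations of order $1/N$, which is a heuristic step. The simplest rigorous treatments known to us handle the regimes with different and heavier tools. In the bulk, Gustavsson \cite{Gus} treats half-lines in the GUE. He imports the asymptotics of Hermite functions in four zones \cite{DKMVZ} and argues separately away from the edge and near it. Shcherbina \cite{Shch} treats fixed intervals, also starting from \cite{DKMVZ}. The tail is governed by the largest eigenvalue, whose deviations are known for fixed $L$ \cite{BDG} and, through tridiagonal models and a strong Gaussian coupling, close to the edge \cite{BBBK}. Results finer than ours exist in particular regimes. They include the constant term for $\beta=2$ and fixed $L$ \cite{constant}, and the variance asymptotics of the limiting Airy$_\beta$ process for every $\beta>0$ \cite{Nik}.

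We now state what is proved. Set
\begin{equation}
\Lambda=NL(2-L^2)^{3/2},\qquad s=\sqrt2N^{2/3}(L-\sqrt2),\qquad
\phi(L)=\int_{\sqrt2}^L\!\sqrt{\lambda^2-2}\,\dd\lambda
=\frac{L\sqrt{L^2-2}}2+\ln\frac{L-\sqrt{L^2-2}}{\sqrt2}.
\end{equation}
For $\beta=1,2,4$ the variance satisfies
\begin{align}
V_N(L)&=\frac2{\beta\pi^2}\ln\Lambda+O(\sqrt{\ln\Lambda})
&&\text{uniformly for } 0<L<\sqrt2,\ \Lambda\ge50,\label{bulk}\\
V_N(L)&\to\tilde V_\beta(s)
&&\text{as } N\to\infty \text{ with } s \text{ fixed},\label{edge}\\
\ln V_N(L)&\sim-\beta N\phi(L)
&&\text{as } N\to\infty \text{ and } s\to+\infty \text{ at any rates}.\label{tail}
\end{align}
Note that $\Lambda\to\infty$ means exactly $L\gg N^{-1}$ and $\sqrt2-L\gg N^{-2/3}$. In this limit $N_L$, centered and normalized, is asymptotically Gaussian. For $\beta=2$ the error in \eqref{bulk} is $O(1)$, and
\begin{equation}\label{V2}
\tilde V_2(s)=2\int_s^\infty K_{\Ai}(x,x)\,\dd x-2\iint_{[s,\infty)^2}K_{\Ai}(x,y)^2\,\dd x\,\dd y,
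\qquad K_{\Ai}(x,y)=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y}.
\end{equation}
For the three values of $\beta$ we also obtain the matching laws anticipated by MMSV,
\begin{equation}\label{match}
\tilde V_\beta(s)\sim\frac3{\beta\pi^2}\ln|s|\quad(s\to-\infty),\qquad
\ln\tilde V_\beta(s)\sim-\frac{2\beta}3s^{3/2}\quad(s\to+\infty).
\end{equation}
Finally, for fixed $L>0$ and integers $0\le n\le N$ with $n/N\to\kappa$,
\begin{equation}\label{LDP}
\Prob[N_L=n]=\exp\left[-\beta N^2\psi_L(\kappa)+o(N^2)\right].
\end{equation}
The function $\psi_L$, given in \eqref{psi}, is convex and independent of $\beta$, and it vanishes at $\kappa_L^\star$. For fixed $L$ and $\delta\to0$,
\begin{equation}\label{nearmin}
\psi_L(\kappa_L^\star+\delta)\sim\frac{\pi^2\delta^2}{4\ln(1/|\delta|)}\quad(L<\sqrt2),\qquad
\psi_L(1-|\delta|)\sim\phi(L)|\delta|\quad(L>\sqrt2).
\end{equation}

We use the following classical facts. The bulk law needs only the first two.

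(a) For $\beta=2$ the $y_i$ form a determinantal process with the projection kernel $K_N(y,y')=\sum_{j<N}\varphi_j(y)\varphi_j(y')$ \cite{AGZ}. Hence the count in a set $I$ has variance $\iint_{I\times I^c}K_N^2$, and counts in disjoint sets $I,J$ have covariance $-\iint_{I\times J}K_N^2$. Each count is distributed as a sum of independent Bernoulli variables \cite{HKPV}.

(b) Let $O_1,O_2,\dots$ be independent GOE spectra, where $O_n$ has $n$ points and density proportional to $e^{-\sum y_i^2/2}\prod_{i<j}|y_i-y_j|$. The points of even rank in $O_N\cup O_{N+1}$ have the law of $\{\sqrt N\lambda_i\}$ for $\beta=2$. Those of even rank in $O_{2N+1}$ have the law of $\{\sqrt{2N}\lambda_i\}$ for $\beta=4$ \cite{FR}.

(c) In the variable $\sqrt2N^{2/3}(\lambda-\sqrt2)$, the GUE kernel tends to $K_{\Ai}$ locally uniformly \cite{AGZ}. In the same variable, the $j$th largest eigenvalue converges in law for each $j$ and $\beta$, and for $\beta=1$ the limits have no atoms \cite{edgelimits}.

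(d) If a probability density on $\mathbb R^n$ satisfies $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$, then any two bounded increasing functions have nonnegative covariance. This is the FKG inequality \cite{KR}.

(e) Let $F(\lambda,\lambda')=\frac12(\lambda^2+\lambda'^2)-\ln|\lambda-\lambda'|$. The action $S[\mu]=\iint F\,\dd\mu\,\dd\mu$ is convex on probability measures \cite{AGZ}.

Below, $C$ is a constant that may change from line to line. In the proofs of \eqref{bulk} and \eqref{tail} it depends on neither $N$ nor $L$.

\medskip
{\it The Coulomb gas.} We begin with \eqref{LDP} and \eqref{nearmin}, which are not used for the variance. The optimal density was found in \cite{MMSV}, and we verify it by convexity. For $0\le a\le a_{\max}=\min(\sqrt2,\sqrt{1+L^2/2})$, define $b\ge\max(a,L)$ by $a^2+b^2=L^2+2$, and put
\begin{equation}
R(z)=\sqrt{\frac{(z^2-a^2)(z^2-b^2)}{z^2-L^2}}=z-\frac1z+O(z^{-3}),\qquad
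\rho^\star(\lambda)=\frac1\pi\,\mathrm{Im}\,R(\lambda+i0).
\end{equation}
For $\lambda>0$ the argument of $R(\lambda+i0)$ is $\frac\pi2(\mathbf 1_{\lambda<a}+\mathbf 1_{\lambda<b}-\mathbf 1_{\lambda<L})$. So $\rho^\star=|R|/\pi$ on the three cuts given by $|\lambda|<\min(a,L)$ and $\max(a,L)<|\lambda|<b$, and $\rho^\star=0$ elsewhere. By Cauchy's formula its Stieltjes transform is $z-R(z)$, and therefore it has mass one.

Its mass $\kappa$ in the box is continuous in $a$. It equals $0$ at $a=0$, and $1$ at $a=a_{\max}$, where the outer cuts close. In between, for $a\ne L$,
\begin{equation}\label{dkappa}
\frac{\dd\kappa}{\dd a}=\frac{2a(b^2-a^2)}\pi\int_0^{\min(a,L)}
\frac{\dd\lambda}{\sqrt{(a^2-\lambda^2)(b^2-\lambda^2)(L^2-\lambda^2)}}>0 .
\end{equation}
Each $\kappa\in[0,1]$ thus determines $a$.

The potential $U(\lambda)=\lambda^2/2-\int\ln|\lambda-\lambda'|\rho^\star(\lambda')\dd\lambda'$ is even and continuous, with $U'=\mathrm{Re}\,R$. The values of $\arg R$ show that $U\ge U(0)$ in the box and $U\ge U(0)-\xi$ outside it, with equality on the cuts. Here $\xi=\int_L^a|R(\lambda)|\dd\lambda$ is a signed integral. By (e), every probability measure $\mu$ of finite action satisfies
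\begin{equation}\label{convex}
\tfrac12S[\mu]-\tfrac12S[\rho^\star]\ge\int U\,(\dd\mu-\rho^\star\dd\lambda)\ge\xi\,\big(\mu[-L,L]-\kappa\big).
\end{equation}
Hence $\rho^\star$ minimizes $S$ at given $\kappa$. The choice $a=\min(L,\sqrt2)$ shows that $\rho_{\rm sc}$ minimizes $S$ without constraint. Using $S[\rho^\star]=\int(\lambda^2/2+U)\rho^\star\dd\lambda$, we define
\begin{equation}\label{psi}
\psi_L(\kappa)=\frac{S[\rho^\star]-S[\rho_{\rm sc}]}2
=\int\Big(\frac{\lambda^2}4-\frac{\ln|\lambda|}2\Big)\rho^\star(\lambda)\,\dd\lambda-\frac{1-\kappa}2\,\xi-\frac38-\frac{\ln2}4 .
\end{equation}
By \eqref{convex} and the continuity of $\xi$, this function is convex and $\psi_L'=\xi$.

For $L>\sqrt2$ we get $\psi_L'(1)=-\phi(L)$. For $L<\sqrt2$, let $a=L+\epsilon$ with $\epsilon\to0$. Then $\xi\sim\frac\pi2\sqrt{2-L^2}\,\epsilon$, while \eqref{dkappa} gives $\delta=\kappa-\kappa_L^\star\sim\frac1\pi\sqrt{2-L^2}\,\epsilon\ln(1/|\epsilon|)$. So $\psi_L'\sim\pi^2\delta/[2\ln(1/|\delta|)]$, and \eqref{nearmin} follows.

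The passage to probabilities is a standard argument \cite{BG}. The weight in \eqref{jpd} is $\exp[-\frac\beta2(H+\sum_i\lambda_i^2)]$ with $H=\sum_{i\ne j}F(\lambda_i,\lambda_j)$. Its integral $Z(n)$ over $\{N_L=n\}$ is at most $C^Ne^{-\frac\beta2\inf H}$. Choose configurations in this set with $H\le\inf H+1$. Since $F\ge(\lambda^2+\lambda'^2)/4-C$, their empirical measures have a limit $\mu$ along a subsequence realizing $\liminf H/N^2$. Truncating $F$ from above gives $S[\mu]\le\liminf H/N^2$. Thus $\mu$ has no atoms, its mass in the box is $\kappa$, and $\liminf H/N^2\ge S[\rho^\star]$.

Conversely, draw independently $n$ points from $\rho^\star$ conditioned on the box and $N-n$ points from $\rho^\star$ conditioned on its complement. If one of these sets has no mass, use a fixed uniform law on an interval in it for its $o(N)$ points. This product law has entropy $O(N)$, so Jensen's inequality gives $\ln Z(n)\ge-\frac\beta2N^2S[\rho^\star]+o(N^2)$. The same two bounds without the constraint give $\ln Z_{N,\beta}=-\frac\beta2N^2S[\rho_{\rm sc}]+o(N^2)$. This proves \eqref{LDP}.

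\medskip
{\it The bulk, $\Lambda\ge50$.} Take first $\beta=2$. We use the variable $x=\lambda/\sqrt2$, in which the box is $[-t,t]$ with $t=L/\sqrt2$. Let $p(x)$ and $q(x)$ be $(N/2)^{1/4}(\varphi_{N-1}\pm\varphi_N)(\sqrt{2N}x)$, with the upper sign for $p$. The ladder relations and the Christoffel--Darboux formula read
\begin{equation}\label{pq}
p'=2N(1+x)q,\qquad q'=-2N(1-x)p,\qquad K(x,y)=\frac{p(x)q(y)-q(x)p(y)}{2(x-y)} .
\end{equation}
In particular $K(x,x)=N[(1+x)q^2+(1-x)p^2]$. For $|x|<1$ we introduce an amplitude $r$ and a phase $\theta$, in the manner of Pr\"ufer \cite{Pru}, by
\begin{equation}
x=\tanh u,\qquad p=e^{u/2}r\sin\theta,\qquad q=e^{-u/2}r\cos\theta,\qquad k(u)=\frac{2N}{\cosh^3u}.
\end{equation}
Since $1\pm x=e^{\pm u}/\cosh u$, the differential equations become
\begin{equation}\label{prufer}
\frac{\dd\theta}{\dd u}=k-\frac12\sin2\theta,\qquad\frac{\dd\ln r}{\dd u}=\frac12\cos2\theta .
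\end{equation}
The kernel in the new variable, $\mathcal K(u,v)=K(\tanh u,\tanh v)/(\cosh u\cosh v)$, is exactly
\begin{equation}\label{exact}
\mathcal K(u,v)=\frac{r(u)r(v)}4\left[\frac{\sin(\theta(u)-\theta(v))}{\sinh\frac{u-v}2}
+\frac{\sin(\theta(u)+\theta(v))}{\cosh\frac{u-v}2}\right],\qquad\mathcal K(u,u)=\frac{kr^2}2 .
\end{equation}
The box is now $[-w,w]$ with $\tanh w=t$. If $k_0=k(w)$, then $k_0t=\Lambda/2$. This explains the argument of the logarithm in \eqref{bulk}: the scales that contribute run from the wavelength $1/k_0$ up to $t$, which is of order $\min(w,1)$.

One estimate controls both the amplitude and the oscillations. From \eqref{prufer} and $|\dd k/\dd u|\le3k$ we have $\frac{\dd}{\dd u}(e^{2i\theta}/2ik)=e^{2i\theta}+O(1/k)$. Also $\int_{-v}^v\dd u/k\le C/k(v)$. Therefore
\begin{equation}\label{osc}
\Big|\int_Je^{2i\theta}\,\dd u\Big|\le\frac C{k(v)}\qquad\text{for every interval }J\subset[-v,v].
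\end{equation}
At the origin, Stirling's formula with $j=\lfloor N/2\rfloor$ gives $r(0)^2=\sqrt{2N/\pi}\,4^{-j}\binom{2j}j=2/\pi+O(1/N)$. Define $u_*>0$ by $k(u_*)=1$. The second equation in \eqref{prufer} and \eqref{osc} then give
\begin{equation}\label{amp}
r(u)^2=\frac2\pi+O\Big(\frac1{k(u)}\Big),\qquad|u|\le u_* .
\end{equation}

Beyond $u_*$ it suffices to count particles. There $r^2\le Ce^{u-u_*}$ by \eqref{prufer}, and $k\le8e^{-3(u-u_*)}$, so $\int_{u_*}^\infty kr^2\dd u\le C$. Since $pq=\frac12r^2\sin2\theta$ and $\dd(pq)/\dd u=kr^2\cos2\theta$, this also shows that $|pq|\le C$ at $x=1$. For $x\ge1$, Eq.~\eqref{pq} gives
\[
(pq)'=2N\big[(x+1)q^2+(x-1)p^2\big]\ge\max\Big(2K(x,x),\ 4N\sqrt{x^2-1}\,|pq|\Big).
\]
As $pq\to0$ at infinity, it follows that $pq\le0$, that $\int_x^\infty K(y,y)\dd y\le\frac12|pq(x)|$, and that $|pq|$ decays at rate at least $4N\sqrt{x^2-1}$. Thus
\begin{equation}\label{mass}
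\int_{\tanh u_*}^\infty K(y,y)\,\dd y\le C,\qquad
\int_x^\infty K(y,y)\,\dd y\le Ce^{-2N\phi(\sqrt2x)}\quad(x\ge1).
\end{equation}
These bounds do not involve $L$.

We can now compute the variance. By (a) and parity, $V_N(L)=2\int_{-t}^t\dd x\int_t^\infty\dd y\,K(x,y)^2$. The region $y>\tanh u_*$ contributes $O(1)$, by \eqref{mass} and $\int K(x,y)^2\dd x=K(y,y)$. Moreover $k_0\ge25>e^3$, so $w+1\le u_*$. Hence
\begin{equation}
V_N(L)=2\int_{-w}^w\dd u\int_w^{u_*}\dd v\,\mathcal K(u,v)^2+O(1).
\end{equation}
At a given separation $\Delta=v-u$, the variable $u$ runs over an interval of length at most $\min(\Delta,2w)$. The length is exactly $\Delta$ when $\Delta\le t$. By \eqref{exact} and \eqref{amp}, the separations $\Delta>t$ contribute at most $C\int_t^\infty\min(\Delta,2w)\sinh^{-2}(\Delta/2)\,\dd\Delta=O(1)$. The separations $\Delta<1/k_0$ also contribute $O(1)$, because there $\mathcal K(u,v)^2\le\mathcal K(u,u)\mathcal K(v,v)\le Ck_0^2$. In the remaining range $1/k_0\le\Delta\le t$, Eqs.~\eqref{exact} and \eqref{amp} give
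\begin{equation}
\mathcal K(u,v)^2=\frac1{2\pi^2\Delta^2}-\frac{\cos2(\theta(v)-\theta(u))}{2\pi^2\Delta^2}+O\Big(\frac1\Delta\Big).
\end{equation}
We conclude as for the sine kernel \cite{DM,Gus}. The first term integrates to $\ln(k_0t)/2\pi^2$ and the last to $O(t)$. At fixed $u$, the factor $\Delta^{-2}$ decreases in $v$ and is at most $\min(k_0^2,(w-u)^{-2})$. By \eqref{osc} and the second mean value theorem, the $v$ integral of the middle term is at most $Ck_0^{-1}\min(k_0^2,(w-u)^{-2})$ in modulus. The $u$ integral of this bound is $O(1)$. Thus $V_N(L)=\pi^{-2}\ln\Lambda+O(1)$ for $\beta=2$.

For $\beta=1,4$ we use (b), following Costin and Lebowitz and O'Rourke \cite{transfer}. Let $M^\pm$ count the eigenvalues with $\pm\lambda_i>L$, so that $N_L=N-M^+-M^-$. Let $A_n^\pm$ count the points of $O_n$ with $\pm y_i>\ell$. The spectra decimated in (b) have an odd number of points, so the even ranks are the same from either end. Jointly for the two signs, we therefore have in law
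\begin{equation}\label{decim}
M^\pm=\begin{cases}
A_N^\pm,&\beta=1,\quad\ell=\sqrt NL,\\
\lfloor(A_N^\pm+A_{N+1}^\pm)/2\rfloor,&\beta=2,\quad\ell=\sqrt NL,\\
\lfloor A_{2N+1}^\pm/2\rfloor,&\beta=4,\quad\ell=\sqrt{2N}L .
\end{cases}
\end{equation}
Cauchy interlacing for a GOE matrix and its minor gives a second coupling, in which $0\le A_{n+1}^\pm-A_n^\pm\le1$. Adding a bounded variable changes a standard deviation by $O(1)$. So $\sigma_\beta(N,L)=\sqrt{V_N(L)}$ satisfies
\[
\sigma_1(N,L)=\sqrt2\,\sigma_2(N,L)+O(1),\qquad
\sigma_4(N,L)=\tfrac12\sigma_1(2N+1,L')+O(1),\qquad L'=L\sqrt{\tfrac{2N}{2N+1}} .
\]
Since $2-L^2\ge N^{-2/3}$, passing from $(N,L)$ to $(2N+1,L')$ multiplies $\Lambda$ by a factor between $1$ and $C$. This proves \eqref{bulk}.

The Gaussian limit for $\beta=2$ is the central limit theorem for the Bernoulli sum in (a). By \eqref{decim} and interlacing, the square of the characteristic function of the normalized GOE count then tends to $e^{-\tau^2}$ locally uniformly in $\tau$. Continuity selects the root $e^{-\tau^2/2}$, and the last line of \eqref{decim} gives the case $\beta=4$.

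\medskip
{\it The tail, $s\to+\infty$.} Let $m_n=\int_\ell^\infty K_n(y,y)\dd y$. A sum of independent Bernoulli variables with mean $m$ is at least $j$ with probability at most $m^j/j!$. Interlacing and (b) therefore give, as in \cite{Led},
\[
\Prob[A_n^+\ge j]^2\le\Prob[A_n^+\ge j]\,\Prob[A_{n+1}^+\ge j]\le m_n^j/j! .
\]
By \eqref{decim} we obtain, for every $L>0$,
\begin{equation}\label{moments}
\Prob[M^+\ge j]\le\frac{\nu^j}{\sqrt{j!}},\qquad
\nu=\sqrt{m_N},\ m_N,\ m_{2N+1}\quad\text{for }\beta=1,2,4 .
\end{equation}
In the tail, \eqref{mass} gives $\nu\le Ce^{-\beta N\phi(L')}\to0$. An integer variable satisfies $\Var\,N_L\ge\Prob[N_L=N]\,\Prob[N_L\ne N]$, and here the first factor tends to $1$. Writing $\lambda_1$ for the largest eigenvalue, we get for large $N$ and $s$
\begin{equation}\label{sandwich}
\tfrac12\Prob[\lambda_1>L]\le V_N(L)\le4\langle(M^+)^2\rangle\le Ce^{-\beta N\phi(L')} .
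\end{equation}

It remains to show that the density $f$ of $\lambda_1$ cannot decay too fast. Loop equations have been used to expand this density \cite{BN}. We need only the first one, and only as an inequality. Let $\langle\cdot\rangle_\lambda$ be the average conditioned on $\lambda_1=\lambda\ge0$, and let $g(z)=\sum_{i\ge2}(z-\lambda_i)^{-1}$. Differentiating under the integral gives
\[
-f'(\lambda)/f(\lambda)=\beta h,\qquad h=N\lambda-\langle g(\lambda)\rangle_\lambda .
\]
Put $\eta=N^{-2/3}$, $z=\lambda+\eta$ and $\zeta_i=(z-\lambda_i)^{-1}$. The integral of $\sum_{i\ge2}\partial_i(\zeta_i\mathcal P_\beta)$ over $\lambda_2,\dots,\lambda_N<\lambda$ is zero, because $\mathcal P_\beta$ vanishes on the boundary. Using $(\zeta_i-\zeta_j)/(\lambda_i-\lambda_j)=\zeta_i\zeta_j$ and $\lambda_i\zeta_i=z\zeta_i-1$, we can write this identity as
\begin{equation}\label{loop}
\big\langle(Nz-g(z))^2\big\rangle_\lambda=N^2(z^2-2)+2N
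+\Big\langle\sum_{i\ge2}\Big[\Big(1-\frac2\beta\Big)\zeta_i^2+\frac{2\zeta_i}{\lambda-\lambda_i}\Big]\Big\rangle_\lambda .
\end{equation}
Set $D=\langle g(\lambda)-g(z)\rangle_\lambda=\eta\langle\sum_{i\ge2}\zeta_i/(\lambda-\lambda_i)\rangle_\lambda\ge0$. The last term of \eqref{loop} is at most $3D/\eta$. The left side is at least the square of $\langle Nz-g(z)\rangle_\lambda=h+D+N\eta$. Extending $\phi$ by zero below $\sqrt2$, we find
\begin{equation}\label{hazard}
h\le N\phi'(z)+\sqrt{2N}+\big(\sqrt{3D/\eta}-D\big)\le N\phi'(\lambda+\eta)+3/\eta .
\end{equation}
No estimate of $D$ is needed, since the bracket is at most $3/(4\eta)$ whatever its value.

By the tightness in (c), $f\ge1/(C\eta)$ at some point within $C\eta$ of $\sqrt2$. Integrating \eqref{hazard} from that point bounds $f$ below on $[L,L+\eta]$. For large $N$ and $s$ this gives
\begin{equation}\label{lower}
\Prob[\lambda_1>L]\ge\exp\left[-\beta N\phi(L+2\eta)-Cs\right].
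\end{equation}
Now $N\phi(L)\ge\frac23s^{3/2}\gg s$. Also $\phi(L+2\eta)\sim\phi(L)\sim\phi(L')$, because $\phi$ increases, $\phi(L)/(L-\sqrt2)^2$ decreases, and both shifts are $o(L-\sqrt2)$. So \eqref{sandwich} and \eqref{lower} prove \eqref{tail}.

\medskip
{\it The edge, $s=O(1)$.} We allow the edge variable to depend on $N$ and to converge to $s$. By symmetry,
\[
V_N(L)=2\,\Var\,M^++2\,\Cov(M^+,M^-).
\]
We show that the first term converges and that the second tends to zero.

Take $\beta=2$. By \eqref{mass}, the mean number of points beyond an edge coordinate $s'\ge0$ is at most $Ce^{-\frac43s'^{3/2}}$, uniformly in $N$. Together with $K(x,y)^2\le K(x,x)K(y,y)$, this allows us to integrate the limit in (c) over half-lines. Thus $2\,\Var\,M^+$ tends to \eqref{V2}. Likewise $m_{N-1}$, $m_N$ and $m_{N+1}$, taken at the same $\ell=\sqrt NL$, all tend to $\int_s^\infty K_{\Ai}(x,x)\dd x$. The two edges decouple, as is known for the GUE \cite{Bor}. Indeed \eqref{pq} and the Cauchy--Schwarz inequality give
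\begin{equation}\label{cov2}
0\le-\Cov(M^+,M^-)\le\frac1{16t^2}\Big(\int_t^\infty(p^2+q^2)\,\dd x\Big)^2
=\frac{(m_{N+1}-m_{N-1})^2}{16t^2}\to0 .
\end{equation}

For the GOE, (c) shows that $A_N^\pm$ and $A_{N+1}^\pm$ all converge in law to one variable $A(s)$, the number of limiting edge points above $s$. Their moments converge by \eqref{moments}. We deduce the decoupling from \eqref{cov2} by monotonicity. The density of the ordered points of $O_n$ is a product of one-body factors and of factors $(y_i-y_j)_+$, which are log-concave functions of a difference. Each factor satisfies the hypothesis of (d), and hence so does the product. The count $A_n^+$ is increasing and $A_n^-$ is decreasing. With $f_0(m)=\lfloor m/2\rfloor$ and $f_1(m)=\lceil m/2\rceil$, it follows that
\[
c_{ij}=-\Cov\big(f_i(A_N^+),f_j(A_N^-)\big)\ge0,\qquad i,j\in\{0,1\}.
\]
Let $\pi_0$ and $\pi_1$ be the probabilities that $A_{N+1}^\pm$ is even and odd. Condition the GUE counts in \eqref{decim} on $O_N$. Their conditional covariance is nonpositive by (d). Their conditional means are $\pi_0f_0(A_N^\pm)+\pi_1f_1(A_N^\pm)$ plus a constant. Therefore
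\begin{equation}
\sum_{i,j}\pi_i\pi_jc_{ij}\le-\Cov(M^+,M^-)\big|_{\beta=2}\to0 .
\end{equation}
If $\pi_0$ and $\pi_1$ both have positive limits, every $c_{ij}$ tends to zero. Otherwise the parity $(f_1-f_0)(A_N^\pm)$ has vanishing variance. The four $c_{ij}$ then differ by $o(1)$, and again they all tend to zero.

By \eqref{decim}, the covariance of the two edges is $-\sum_{i,j}c_{ij}$ for $\beta=1$. For $\beta=4$ it is $-c_{00}$, taken at size $2N+1$, where the edge variable tends to $2^{2/3}s$. This proves \eqref{edge}, with
\begin{equation}
\tilde V_1(s)=2\,\Var\,A(s),\qquad\tilde V_4(s)=2\,\Var\,\big\lfloor A(2^{2/3}s)/2\big\rfloor .
\end{equation}

The matching laws need no further computation. At fixed $s$ we have $\Lambda\to4|s|^{3/2}$ if $s<0$, and $N\phi(L)\to\frac23s^{3/2}$ if $s>0$. Since \eqref{bulk} and \eqref{tail} are uniform, letting $N\to\infty$ in them gives \eqref{match}. For $\beta=2$, the double integral in \eqref{V2} is at most the square of the single one. Then $K_{\Ai}(x,x)=\int_x^\infty\Ai^2$ and $\Ai(x)^2\sim e^{-\frac43x^{3/2}}/(4\pi\sqrt x)$ give the sharper form $\tilde V_2(s)\sim(8\pi)^{-1}s^{-3/2}e^{-\frac43s^{3/2}}$ stated in \cite{MMSV}.

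\medskip
To conclude, we have proved the variance formula and the large deviation law of MMSV for $\beta=1,2,4$. The simplification comes from two steps that, to our knowledge, are new. The exact form \eqref{exact} makes small boxes, macroscopic boxes and boxes close to the edge a single case, settled by the estimate \eqref{osc}. The inequality \eqref{hazard} does the same for moderate and large deviations in the tail. It would be interesting to find an equally short proof of \eqref{bulk} for other values of $\beta$, where the relations (b) are not available.

\end{document}
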